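# Fejér processes with diminishing random disturbances and convergence in probability to global minima of compact semialgebraic weakly convex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Nurminski showed that diminishing shifts steer a Fejér process to the solutions of a constrained problem, provided that the shifts point toward those solutions. For minimization problems we remove this proviso by adding a diminishing vector of random signs to the subgradient shift. The objective is weakly convex, the feasible set is compact and convex, and both are semialgebraic; a finiteness condition on the stationary set also suffices. The iterates are kept in a bounded set, constraints are processed in almost cyclic order, and no constraint qualification is imposed. For a slowly varying noise level that dominates the step size, we find a logarithmic threshold that does not depend on the Fejér operators. Above it the process converges in probability to the set of global minimizers, with an exponential tail bound. Below it this convergence fails.

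**Keywords:** Fejér processes, global optimization, weakly convex functions, decomposition, simulated annealing

## Introduction

The main theorem of Nurminski [1, Theorem 3] concerns the process $x^{k+1}=F(x^k+\lambda_kd^k)$ with $\lambda_k\to0$ and $\sum\lambda_k=\infty$. Here $F$ is a locally strong Fejér operator for a set $V$. The directions $d^k$ come from an upper semicontinuous strong *attractant* of $Z\subset V$, a field that makes an acute angle with all directions to $Z$ at each point of $V\setminus Z$. If the process is bounded, its limit points lie in $Z$. With antisubgradients as directions, this solves convex programs while handling the constraints separately.

Related methods [2–5] also rely on convexity or monotonicity. For nonconvex objectives, subgradient methods with exact projection reach stationary points [6–8]. But a single nonglobal local minimum destroys the attractant property and can trap the process.

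Our aim is to keep the true solution set as the target without the attractant hypothesis. We use the disturbances
$$z^k=-\lambda_kg^k+\sqrt{2\lambda_kT(\tau_k)}\,\xi^k,\qquad g^k\in\partial f(x^k),\qquad \tau_k=\sum_{j<k}\lambda_j, \tag{1}$$
where $\xi^k$ is a vector of random signs. Suppose that $f$ is weakly convex in the sense of [9], that $V$ is compact and convex, and that both are semialgebraic. Keep the iterates bounded and use the operators in almost cyclic order. Let $T$ decrease slowly to zero, with $\lambda_k=o(T(\tau_k))$. Theorem 3 then gives convergence in probability to the global minimizers if $\liminf T(t)\log t$ exceeds the depth $c_\star$ of the deepest nonglobal well. If $\limsup T(t)\log t<c_\star$, this convergence fails. Convergence in probability is weaker than the pathwise conclusion of [1], and Section 4.1 shows that the pathwise conclusion is unattainable for this class.

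Noise of this kind comes from simulated annealing. Thresholds given by well depth are due to Hajek [10] for finite chains; see [11, 12] for smooth diffusions and [13] for rates. Geman and Hwang [14] treated a reflected diffusion in a cube, and [15, 16] treat smooth discrete-time recursions. Lamperski [17] analysed projected Langevin iterations with smooth losses and exact projection onto a convex body.

Here the objective may be nondifferentiable, $V$ may have empty interior, and the iterates may be infeasible. The operators may be discontinuous and need satisfy no error bound. The process need not be Markov, and no Gibbs distribution is available. To our knowledge, neither convergence to global minimizers nor the threshold was known in this setting.

The proof borrows the quasipotential of Freidlin and Wentzell [18], the relative entropy method of Dupuis and Ellis [19], and the balance of flows across cuts used by Connors and Kumar [20]. Its main points are that the Fejér inequality and asymptotic feasibility suffice to determine the large deviations, and that these coarse estimates control the iterate at each fixed time.

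## 1 Notations and preliminaries

Let $E=\mathbb R^d$. We write $\Pi_C$ for the projection onto a closed convex set $C$, and $\mathcal N_C(x)$ for its normal cone. The problem is
$$\min f(x),\qquad x\in V=C_1\cap\dots\cap C_m.$$
Its value is $f_\star$ and its solution set is $Z$. Put $V_\ell=\{x\in V:f(x)\le\ell\}$ and $\omega=\max_Vf-f_\star$. The following conditions are assumed throughout.

**A1** The sets $C_i$ are closed and convex, and $V$ is nonempty and contained in a compact convex set $X$.

**A2** For some $\rho\ge0$, the function $f+\frac\rho2\|\cdot\|^2$ is finite and convex on an open convex neighborhood of $X$.

As usual, $\partial f(x)=\partial(f+\frac\rho2\|\cdot\|^2)(x)-\rho x$. Let $G>0$ bound the subgradients on $X$.

**A3** The stationary set $K=\{x\in V:0\in\partial f(x)+\mathcal N_V(x)\}$ has finitely many connected components $K_1,\dots,K_N$. Any two points of a component are joined by a rectifiable curve in it.

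The set $K$ is compact and contains all local minimizers. Section 3 shows that **A3** holds for semialgebraic data.

The *critical depth* $c_\star$ is the infimum of the numbers $c\ge0$ such that, for every $x\in V$, the connected component of $x$ in $V_{f(x)+c}$ meets $Z$.

A *control* is a bounded measurable function $u$ from a compact interval to $E$. Its *cost* is $I(u)=\frac14\int\|u\|^2$. A *path* with control $u$ is an absolutely continuous curve $\phi$ in $V$ such that
$$q:=u-\dot\phi\in\partial f(\phi)+\mathcal N_V(\phi)\quad\text{a.e.}$$
Each control and initial point in $V$ determine exactly one path, because this is a Lipschitz perturbation of a convex subgradient flow [21, Chapter III].

Write $q=g+\nu$ with $g\in\partial f(\phi)$ and $\nu\in\mathcal N_V(\phi)$. Left and right difference quotients in the subgradient and normal cone inequalities give $(f\circ\phi)'=\langle g,\dot\phi\rangle$ and $\langle\nu,\dot\phi\rangle=0$ almost everywhere. Since $\dot\phi+\nu=u-g$, we obtain
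$$(f\circ\phi)'=\langle q,\dot\phi\rangle,\qquad \|\dot\phi\|,\ \|\nu\|\le G+\|u\|. \tag{2}$$
Let $Q(x,y)$ be the infimum of the costs of paths of any duration from $x$ to $y$.

**Lemma 1**

(i) *$Q$ satisfies the triangle inequality, and $Q(x,y)\le G\|x-y\|$.*

(ii) *$f(x)+Q(x,y)=f(y)+Q(y,x)$. A path from $x$ of cost $I$ stays in $V_{f(x)+I}$.*

(iii) *$Q=0$ on $K_a\times K_a$, and $f$ has a constant value $f_a$ on $K_a$. Thus $Q_{ab}=Q(K_a,K_b)$ is well defined and $H_{ab}=f_a+Q_{ab}$ is symmetric.*

(iv) *For each $\delta>0$ there is $\kappa>0$ with the following property. A path that is at distance at least $\delta$ from $K$ at $L$ instants, spaced at least one unit apart, costs at least $\kappa(L-1)-\omega/2$.*

(v) *If $K_a$ and $K_b$ lie in one component of $V_\ell$, there is a chain $a=a_0,\dots,a_r=b$ with $H_{a_ia_{i+1}}\le\ell$ for all $i$.*

**Proof.** (i) Paths can be concatenated. The segment from $x$ to $y$, traversed at speed $G$, has a control of norm at most $2G$.

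(ii) We have $u=q+\dot\phi$, and the reversed path has control $q-\dot\phi$. Both claims follow by integrating
$$\tfrac14\|q+\dot\phi\|^2-\tfrac14\|q-\dot\phi\|^2=(f\circ\phi)'.$$

(iii) A Lipschitz curve in $K_a$ admits the control $u=\dot\phi$, whose cost tends to zero with the speed. Now use (i) and (ii).

(iv) By (2),
$$I(u)\ge-\omega/2+\tfrac14\int(\|q\|^2+\|\dot\phi\|^2).$$
Since $\partial f+\mathcal N_V$ has a closed graph, $\|q\|\ge q_0>0$ wherever $\operatorname{dist}(\phi,K)\ge\delta/2$. During the unit interval after any of the first $L-1$ instants, the path either stays in this region or moves by at least $\delta/2$. That interval contributes at least $\min(q_0^2,\delta^2/4)$ to the integral.

(v) By (iv), paths with zero control come arbitrarily close to $K$. Hence, by (i), every $x\in V$ has $Q(x,K_e)=0$ for some $e$. The given component $\Gamma$ is therefore covered by the finitely many closed sets $\Gamma_e=\{x\in\Gamma:Q(x,K_e)=0\}$. By connectedness, a chain of these sets, with consecutive members intersecting, joins $\Gamma_a$ to $\Gamma_b$. For $x\in\Gamma_e\cap\Gamma_{e'}$, parts (i) and (ii) give $H_{ee'}\le f_e+Q(K_e,x)=f(x)\le\ell$. ■

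## 2 General convergence theory

We first show that diminishing disturbances preserve asymptotic feasibility uniformly. We then determine where the disturbances (1) lead.

**Definition 1** *An operator $F:E\to E$ is strictly Fejér for $C$ if $\|F(x)-v\|\le\|x-v\|$ for all $x\in E$ and $v\in C$, and*
$$\limsup_t\|F(y^t)-v\|<\|x-v\|\quad\text{whenever } y^t\to x\notin C,\ v\in C.$$

The locally strong Fejér operators of [1] have this property. Their definition uses one contraction factor for all $v\in C$, which forces $C$ to be bounded unless $C=E$.

We study the process
$$x^{k+1}=\Pi_XF_{i_k}(x^k+z^k),\qquad x^0\in X, \tag{3}$$
under the following condition.

**B1** Each $F_i$ is strictly Fejér for $C_i$. For a fixed $p$, every index $1,\dots,m$ occurs among any $p$ consecutive $i_k$.

The projection onto $X$, which may be any ball or box containing $V$, replaces the boundedness hypothesis of [1]. Every step satisfies
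$$\|x^{k+1}-v\|\le\|x^k+z^k-v\|,\qquad v\in V. \tag{4}$$

### 2.1 Arbitrary disturbances

The following is a uniform version of [1, Theorem 1].

**Theorem 1** *Assume **B1** and let $\bar z_k\to0$. Then $\operatorname{dist}(x^k,V)\to0$ uniformly over all runs of (3) with $\|z^k\|\le\bar z_k$.*

**Proof.** Put $W=\operatorname{dist}(\cdot,V)$. By (4), $W(x^{k+1})\le W(x^k)+\bar z_k$. Fix $\epsilon>0$. We claim that there is $\gamma>0$ such that, in every run and for all large $k$,
$$W(x^k)\ge\epsilon\quad\Longrightarrow\quad W(x^{k+p})\le W(x^k)-\gamma.$$

Otherwise there are runs and times $k_t\to\infty$ with $x^{k_t}\to x\in X\setminus V$ and $\liminf W(x^{k_t+p})\ge W(x)$. We may assume that they all use the same $p$ indices starting at $k_t$. Let $l\in\{0,\dots,p-1\}$ be the first position whose set $C_i$ does not contain $x$. The earlier operators and $\Pi_X$ do not increase the distance to $x$, so $x^{k_t+l}\to x$. Definition 1 with $v=\Pi_Vx$ gives $\limsup W(x^{k_t+l+1})<W(x)$. The remaining steps increase $W$ by $o(1)$, which is a contradiction.

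Since $W$ is bounded on $X$, it falls below $\epsilon$ within a bounded number of steps after any large $k$. From then on it stays below $\epsilon+2p\sup_{j\ge k}\bar z_j$. ■

### 2.2 Directed Fejér processes

From now on $z^k$ is given by (1). Put $T_k=T(\tau_k)$ and $\sigma_k=\sqrt{2\lambda_kT_k}$.

**B2** The $\xi^k$ are independent and uniform on $\{-1,1\}^d$. The subgradient $g^k$ is a function of $\xi^0,\dots,\xi^{k-1}$, and $i_k$ is a function of $\xi^0,\dots,\xi^k$.

**B3** The function $T$ is positive and nonincreasing, with $T(t)\to0$ and $T(2t)/T(t)\to1$ as $t\to\infty$. Also $\lambda_k>0$, $\tau_k\to\infty$ and $\lambda_k/T_k\to0$.

Conditions **B1–B3** are in force in this subsection. Since $\|z^k\|\le G\lambda_k+\sigma_k\sqrt d\to0$, Theorem 1 applies to all sequences of signs simultaneously.

Let $P_k$ denote probability given the *history* $\xi^0,\dots,\xi^{k-1}$. A path $\phi$ on $[\tau_k,\tau_{k'}]$ is an *$\epsilon$-shadow* if it starts at $\Pi_Vx^k$ and $\|x^j-\phi(\tau_j)\|\le\epsilon$ for $k\le j\le k'$.

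**Lemma 2** *Fix $t,M,\epsilon>0$. Let $0\le\tau_{k'}-\tau_k\le t$ and fix the history at $k$. Let $\tilde P$ be any law of the signs $\xi^k,\dots,\xi^{k'-1}$, and let $\bar\xi^j$ be the $\tilde P$-conditional mean of $\xi^j$ given the earlier signs. Let $u$ be a random control whose restriction to $\Delta_j=[\tau_j,\tau_{j+1})$ depends only on the signs before $j$. Suppose that*
$$\int_{\Delta_j}u=\sigma_j\bar\xi^j,\qquad\int_{\Delta_j}\|u\|\le\sigma_j\sqrt d,\qquad\tilde{\mathbb E}\,I(u)\le M.$$
*Then its path $\phi$ from $\Pi_Vx^k$ is an $\epsilon$-shadow with $\tilde P$-probability tending to one as $k\to\infty$, uniformly in $k'$, the history, $\tilde P$ and $u$.*

**Proof.** Choose deterministic numbers $r=r_k\to0$ that bound $\operatorname{dist}(x^j,V)$ and $G\lambda_j+\sigma_j\sqrt d$ for all $j\ge k$. Put
$$e^j=x^j-\phi(\tau_j),\qquad w_j=\int_{\Delta_j}(G+\|u\|)\le r,\qquad b^j=\int_{\Delta_j}(q(s)-g^j)\,ds.$$
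By (2), $\int_{\Delta_j}\|q-g^j\|\le3w_j$, and $\|\phi(s)-\phi(\tau_j)\|\le r$ on $\Delta_j$. Inequality (4) with $v=\phi(\tau_{j+1})$ gives
$$\|e^{j+1}\|\le\|e^j+b^j+\sigma_j(\xi^j-\bar\xi^j)\|.$$

Write $q(s)=g+\nu$ as in (2). Weak convexity and the inequality $\langle\Pi_Vx^j-\phi(s),\nu\rangle\le0$ give
$$\langle x^j-\phi(s),\,q(s)-g^j\rangle\le\rho\|x^j-\phi(s)\|^2+r(G+\|u(s)\|).$$
Hence $\langle e^j,b^j\rangle\le\rho\lambda_j(\|e^j\|+r)^2+4rw_j$. Both $e^j$ and $b^j$ depend only on the signs before $j$. Conditioning on these signs, we obtain
$$\tilde{\mathbb E}_j\|e^{j+1}\|^2\le(1+4\rho\lambda_j)\|e^j\|^2+4\rho\lambda_jr^2+17rw_j+2d\lambda_jT_k.$$

Since $\|u\|\le1+\|u\|^2/4$, we have $\tilde{\mathbb E}\sum w_j\le Gt+t+M$. Stop at the first $j$ with $\|e^j\|>\epsilon$ and iterate the last display:
$$\epsilon^2\tilde P\big(\max_j\|e^j\|>\epsilon\big)\le e^{4\rho t}\big[(1+4\rho t)r^2+17r(Gt+t+M)+2dtT_k\big].$$
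The right side tends to zero. ■

No rate in Theorem 1 was used, which is why no error bound is needed.

**Theorem 2** *Fix positive $t,\epsilon,\ell,U$. For all large $k$, all histories and all $k'$ with $0\le\tau_{k'}-\tau_k\le t$, the following hold.*

(a) $P_k(\text{no }\epsilon\text{-shadow has cost at most }\ell)\le e^{-(\ell-\epsilon)/T_k}$.

(b) *If $\phi$ is a fixed path on $[\tau_k,\tau_{k'}]$ from $\Pi_Vx^k$ with control $\|u\|\le U$, then* $P_k(\phi\text{ is an }\epsilon\text{-shadow})\ge e^{-(I(u)+\epsilon)/T_k}$.

**Proof.** (a) Suppose that this event $\mathcal A$ has larger probability, and put $\tilde P=P_k(\cdot\mid\mathcal A)$. For uniform signs, $\log\mathbb Ee^{\langle y,\xi\rangle}\le\|y\|^2/2$. By the variational formula for entropy, a law on $\{-1,1\}^d$ with mean $y$ therefore has relative entropy at least $\|y\|^2/2$. The chain rule for entropy gives
$$\tfrac12\tilde{\mathbb E}\sum_j\|\bar\xi^j\|^2\le\mathrm{KL}(\tilde P\,\|\,P_k)=-\log P_k(\mathcal A)\le(\ell-\epsilon)/T_k.$$

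Take $u=\sigma_j\bar\xi^j/\lambda_j$ on $\Delta_j$. Then $I(u)=\frac12\sum T_j\|\bar\xi^j\|^2$ has mean at most $\ell-\epsilon$, so $\tilde P(I(u)\le\ell)\ge\epsilon/\ell$. By Lemma 2, for large $k$ some outcome in $\mathcal A$ has an $\epsilon$-shadow of cost at most $\ell$. This contradicts the definition of $\mathcal A$.

(b) By **B3**,
$$\sigma_j^{-1}\int_{\Delta_j}\|u\|\le U\sqrt{\lambda_j/(2T_j)}\to0.$$
Let $\tilde P$ make all signs independent, with means $\bar\xi^j=\sigma_j^{-1}\int_{\Delta_j}u$. A single sign with mean $y\to0$ has relative entropy $(1+o(1))y^2/2$. The Cauchy–Schwarz inequality and $T_{k'}/T_k\to1$ then give
$$\mathrm{KL}(\tilde P\,\|\,P_k)\le(1+o(1))I(u)/T_k.$$
By Lemma 2, the event $\mathcal A$ in (b) has $\tilde P(\mathcal A)\to1$. The claim follows from the entropy inequality
$$-\tilde P(\mathcal A)\log P_k(\mathcal A)\le\mathrm{KL}(\tilde P\,\|\,P_k)+\log2.\qquad ■$$

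We now state the main result. Put
$$\underline c=\liminf_{t\to\infty}T(t)\log t,\qquad\bar c=\limsup_{t\to\infty}T(t)\log t.$$

**Theorem 3** *Assume **A1–A3** and **B1–B3**, and consider the process (1), (3) from any $x^0\in X$.*

(a) *If $\underline c>c_\star$, or if $K=Z$, then $\operatorname{dist}(x^k,Z)\to0$ in probability. For every $h>0$,*
$$\limsup_{k\to\infty}T_k\log P\big(f(x^k)\ge f_\star+h\big)\le-h. \tag{5}$$
*Almost surely, every limit point $x$ lies in $V$ and satisfies $f(x)\le f_\star+\bar c$.*

(b) *In case (a), if $f$ is not constant on $V$, the expression in (5) converges to $-h$ for all sufficiently small $h>0$.*

(c) *If $\bar c<c_\star$, then $\operatorname{dist}(x^k,Z)$ does not tend to zero in probability.*

**Proof.** *Step 1. Transitions between components.* Fix $\eta\in(0,1)$, $M>0$ and $h>0$. Choose $0<\delta\le\eta/(10G)$ so that the closed $\delta$-neighborhoods of the $K_a$ are disjoint.

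Take a finite $\delta$-net in each $K_a$. From each net point fix a path to each $K_b$ of cost at most $Q_{ab}+\eta/10$. Prefixing a segment gives a path to $K_b$ of cost at most $Q_{ab}+\eta/2$ from every point of $V$ within $\delta$ of $K_a$. These paths have uniformly bounded controls and durations at most $S-1$, for some $S\ge2$. They can be prolonged at no cost by resting at a stationary point.

Let $k_n=\min\{k:\tau_k\ge nS\}$ and $R=R_n=e^{1/T(nS)}$. Call an integer $s$ a *visit with label $a$* if $\operatorname{dist}(x^{k_s},K_a)\le\delta$. Call $a$ *optimal* if $f_a=f_\star$, so that $Z$ is the union of the optimal components. By **B3**, $T_{k_s}\log R_n\to1$ uniformly for $s\in[n/2,2n]$.

There is an integer $L$ such that, for large $n$, all $s\in[n/2,2n]$ and all histories,
$$P_{k_s}(\text{none of }s+1,\dots,s+L\text{ is a visit})\le R^{-M}. \tag{6}$$
If $s$ is a visit with label $a$, then also
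$$P_{k_s}(s+1\text{ is a visit with label }b)\ge R^{-Q_{ab}-\eta}, \tag{7}$$
$$P_{k_s}(\text{one of }s+1,\dots,s+L\text{ is a visit with label }b)\le R^{-Q_{ab}+\eta}, \tag{8}$$
$$P_{k_s}\Big(\max_{k_s\le j\le k_{s+L}}f(x^j)\ge f_\star+h\Big)\le R^{f_a-f_\star-h+\eta}. \tag{9}$$

To see this, use Theorem 2 with $\epsilon=\min(\delta/2,\eta/10)$. Part (b), applied to the paths above, gives (7). The other estimates follow from part (a) and these lower bounds on the cost of a shadow:

- In (6), it is at least $\kappa(L-1)-\omega/2$, by Lemma 1(iv) for $\delta/2$. Choose $L$ to make this exceed $M+1$.
- In (8), it is at least $Q_{ab}-3G\delta$, by Lemma 1(i).
- In (9), it is at least $f_\star+h-f_a-2G\delta$, by Lemma 1(ii).

*Step 2. Balance across cuts.* Fix a set $A$ of labels and times $s\le s'$ in $[n/2,2n]$. Condition on a history in which $s$ is a visit with label $a$.

Define the *excursion* from $s$ with horizon $s'$ as follows. The visit $s$ is *active*. If the next visit after an active one occurs within $L$ units, the pair is a *move*. The new visit is then active if its time is at most $s'$ and its label is outside $A$. In all other cases the excursion ends.

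Let $\mu_b$ be the expected number of active visits with label $b$, and $J_{be}$ the expected number of moves from $b$ to $e$. Put $\pi_b=\mu_bR^{f_b}$. Whether a visit is active is determined by the history at that visit, so (7) and (8) give
$$\pi_bR^{-H_{be}-\eta}\le J_{be}\le\pi_bR^{-H_{be}+\eta}. \tag{10}$$
The moves form a walk starting at $a$. Hence, for every set $\Sigma$ of labels,
$$\sum_{e\in\Sigma,\ e'\notin\Sigma}(J_{ee'}-J_{e'e})\le\mathbf 1\{a\in\Sigma\}. \tag{11}$$
We claim that, for large $n$ and all $b$,
$$\mu_b\le R^{f_a-f_b+3N\eta}\quad\text{if }a\in A, \tag{12}$$
$$\mu_b\le R^{c_\star+(3N+1)\eta}\quad\text{if }A\text{ is the set of optimal labels and }a\notin A. \tag{13}$$

Suppose that $\pi_b>\theta_0R^{3N\eta}$ for some $\theta_0>0$. Among the $N$ intervals $(\theta_0R^{3i\eta},\theta_0R^{3(i+1)\eta}]$, $0\le i<N$, one contains none of the numbers $\pi_e$. Write it as $(\theta,\theta R^{3\eta}]$ and put $\Sigma=\{e:\pi_e>\theta\}$, so that $b\in\Sigma$. For $e\in\Sigma$ and $e'\notin\Sigma$, inequality (10) and the symmetry of $H$ give
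$$J_{ee'}-J_{e'e}\ge\theta R^{-H_{ee'}}(R^{2\eta}-R^\eta)>\theta_0R^{-H_{ee'}}. \tag{14}$$

For (12), take $\theta_0=R^{f_a}$. Here $\mu_a=1$, so $a\notin\Sigma$, and (14) contradicts (11).

For (13), take $\theta_0=R^{f_b+c_\star+\eta}$. Optimal labels have $\pi_e=0$ and so lie outside $\Sigma$. By the definition of $c_\star$ and Lemma 1(v), a chain with all $H_{ee'}\le f_b+c_\star+\eta$ joins $b$ to an optimal label. One of its links leaves $\Sigma$ and, by (14), contributes more than $1$ to (11). All other terms are positive, so this is again a contradiction.

*Step 3. Visits at a fixed time.* Assume the hypothesis of (a). Let $f_\star=\ell_0<\ell_1<\cdots$ be the distinct values $f_a$. We show that, if $\eta$ is small and $M$ is large, then for all large $n$
$$P(n\text{ is a visit with some label }b,\ f_b\ge\ell_i)\le R^{f_\star-\ell_i+i(3N+1)\eta}. \tag{15}$$
This is trivial for $i=0$, which settles the case $K=Z$.

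Otherwise fix $c\in(c_\star,\underline c)$. Take $\eta$ so small that $\gamma=c-c_\star-(3N+1)\eta>0$, and take $M\ge c+\omega$. Put $w=\lceil R^c\rceil$. Since $c<\underline c$, we have $w=o(n)$.

A *gap* consists of $L$ consecutive times without a visit. Let $\mathcal B_n$ be the event that $(n-w,n]$ contains a gap or contains no optimal visit. By (6), a gap has probability at most $wR^{-M}$.

Fix an integer $r\ge1$ with $r\gamma\ge\omega$, and take $r$ disjoint subintervals of $(n-w,n]$ of length $\lfloor w/r\rfloor$. Suppose that one of them has neither a gap nor an optimal visit. Then its first visit starts an excursion as in (13) with at least $\lfloor w/(rL)\rfloor$ active visits. By Markov's inequality, this has probability $O(R^{-\gamma})$, whatever happened before the subinterval. Successive conditioning gives $P(\mathcal B_n)=O(R^{-\omega})$.

Now argue by induction on $i$, with $A=\{a:f_a<\ell_i\}$. Suppose that the event in (15) occurs and $\mathcal B_n$ does not. Then there is a last visit $s\in(n-w,n)$ with a label $a\in A$. Its excursion with horizon $n$ has at least $(n-s)/L$ active visits with labels outside $A$. By the induction hypothesis, (12) and Markov's inequality, the probability in (15) is at most
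$$O(R^{-\omega})+\sum_{n-w<s<n}\ \sum_{a\in A}R^{f_\star-f_a+(i-1)(3N+1)\eta+o(1)}\cdot\frac{LN}{n-s}\,R^{f_a-\ell_i+3N\eta}.$$
Since $\sum_s1/(n-s)=O(\log R)$, this proves (15).

*Step 4. Proof of (a).* Take also $M\ge h$. Except with probability $R^{-M}$, one of $n-L+1,\dots,n$ is a visit. Sum over its time and label, using (15) and (9). For large $n$ this gives
$$P\Big(\max_{k_n\le j\le k_{n+1}}f(x^j)\ge f_\star+h\Big)\le R_n^{-h+C\eta},\qquad C=N(3N+1)+2. \tag{16}$$
As $\eta$ is arbitrarily small, (5) follows.

By Theorem 1 and compactness, for each $\epsilon>0$ there is $h>0$ such that, for large $k$, $\operatorname{dist}(x^k,Z)\ge\epsilon$ implies $f(x^k)\ge f_\star+h$. This gives convergence in probability.

If $h>\bar c$, choose $\eta$ with $h-C\eta>\bar c$. Then the bounds (16) are summable, and the Borel–Cantelli lemma gives the assertion on limit points.

*Step 5. Proof of (b).* For $a\ne b$ we have $H_{ab}>f_\star$. Indeed, $H_{ab}\ge\max(f_a,f_b)$. If both labels are optimal, every path between them crosses the compact set $\{x\in V:\operatorname{dist}(x,K_a)=\delta\}$, on which $f>f_\star$, and Lemma 1(ii) applies.

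Choose $h_0\in(0,\omega)$ with $f_\star+h_0<H_{ab}$ for all $a\ne b$, and let $0<h<h'<h_0$. For an optimal $a$, follow a segment from $K_a$ to a maximizer of $f$ on $V$, and let $y_a$ be its first point with $f(y_a)=f_\star+h'$. Choose $b$ with $Q(y_a,K_b)=0$. Then $K_a$ and $K_b$ lie in one component of $V_{f_\star+h_0}$, so $b=a$ by Lemma 1(v). Lemma 1(ii) now gives $Q(K_a,y_a)=h'$.

As in Step 1, every point of $V$ within $\delta$ of $K_a$ can be joined to $y_a$ at cost at most $h'+\eta$, with uniformly bounded controls. By resting on $K_a$ we can prescribe any duration beyond some $t_0$.

Given a large $k$, choose $k^-$ with $\tau_k-\tau_{k^-}\in[t_0,t_0+1]$. By (a), $\operatorname{dist}(x^{k^-},Z)\le\delta$ with probability tending to one. Apply Theorem 2(b) from $k^-$ with $\epsilon<\min(\eta,(h'-h)/G)$. It gives
$$\liminf_kT_k\log P\big(f(x^k)\ge f_\star+h\big)\ge-h'-2\eta.$$
Let $\eta\to0$ and $h'\downarrow h$.

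*Step 6. Proof of (c).* Fix $\bar c<c<c'<c_\star$, so that $R_n\ge n^{1/c}$ for large $n$. There is $x\in V$ whose component $\Gamma$ in $V_\ell$, with $\ell=f(x)+c'$, misses $Z$.

Let $\Lambda=\{a:K_a\subset\Gamma\}$ and $A_0=\{a\in\Lambda:f_a=\min_\Gamma f\}$. A minimizer on $\Gamma$ has value below $\ell$, so it is a local minimizer on the convex set $V$. Thus $A_0\neq\emptyset$. Lemma 1(ii) gives
$$H_{be}\ge\ell\ge f_a+c'\qquad(a\in A_0,\ b\in\Lambda,\ e\notin\Lambda).$$
Choose $\beta>0$ with $f_b\ge\min_\Gamma f+\beta$ for all $b\in\Lambda\setminus A_0$. Take $M=c'$ and $(3N+1)\eta<\min(\beta,c'-c)$.

When $n$ is a visit with label in $A_0$, consider its excursion with $A=A_0\cup\Lambda^c$ and horizon $2n$. Call a time $n$ *bad* in any of these cases:

- None of $n+1,\dots,n+L$ is a visit.
- It is a visit with label in $A_0$ whose excursion has a move out of $\Lambda$.
- It is such a visit and its excursion has at least $\lfloor n/L\rfloor$ active visits with labels in $\Lambda\setminus A_0$.

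By (6), (10) and (12), for large $n$ and every history,
$$P_{k_n}(n\text{ is bad})\le R_n^{-c'}+N^2R_n^{-c'+(3N+1)\eta}+\frac{NR_n^{-\beta+3N\eta}}{\lfloor n/L\rfloor}.$$
These bounds are summable. Choose a large $n_0$ for which their sum over $n\ge n_0$ is less than one. By Theorem 2(b), applied to segments ending in a component with label in $A_0$, every sufficiently large time is a visit with such a label with positive probability.

So with positive probability $n_0$ is such a visit and no $n\ge n_0$ is bad. On this event every successive excursion ends by returning to $A_0$ without leaving $\Lambda$. No later visit is optimal, and $\operatorname{dist}(x^{k_n},Z)>\delta$ for all $n\ge n_0$. ■

If $-\partial f$ is a strong attractant of $Z$ in the sense of [1], then $K=Z$. With $\bar c=0$, part (a) then gives the conclusion of [1, Theorem 3] almost surely.

## 3 Subgradient projection decomposition algorithms

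Theorem 3 applies to the process
$$x^{k+1}=\Pi_XF_{i_k}\big(x^k-\lambda_kg^k+\sqrt{2\lambda_kT_k}\,\xi^k\big) \tag{17}$$
with any of the following operators:

1. Relaxed projections $F_i(x)=x+\alpha_i(\Pi_{C_i}x-x)$, $0<\alpha_i<2$, in an order satisfying **B1**.
2. The single operator $\sum_iw_i\Pi_{C_i}$, with positive weights summing to one.
3. The single operator that projects its argument onto a most distant $C_i$.

**Theorem 4** *Assume **A1**, **A2**, **B2** and **B3**, and let $f$ and $V$ be semialgebraic. Then Theorem 3 holds for each of these three algorithms, with the same threshold $c_\star$.*

**Proof.** The standard projection inequality gives $\|F(x)-v\|^2\le\|x-v\|^2-\psi(x)$, with $v\in C_i$ in the first case and $v\in V$ in the others. The function $\psi$ is, respectively,
$$\alpha_i(2-\alpha_i)\operatorname{dist}(x,C_i)^2,\qquad\sum_iw_i\operatorname{dist}(x,C_i)^2,\qquad\max_i\operatorname{dist}(x,C_i)^2.$$
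It is continuous and positive off the corresponding set. Thus **B1** holds, with $V$ regarded as a single constraint in the last two cases.

By quantifier elimination, $K$ is semialgebraic. A semialgebraic set has finitely many components, each connected by continuous semialgebraic curves [22, Chapter 2]. The coordinates of such a curve are piecewise monotone, so the curve is rectifiable. This proves **A3**. ■

Some restriction on the order is necessary. The rule "choose any violated constraint" allowed in [1, Theorem 4] can fail even for $f=0$ without noise. In $\mathbb R^3$, let $C_1,C_2$ be planes meeting along the $x_3$-axis at angle $\pi/4$, and let $C_3=\{x_3=0\}$. Start in $C_1\setminus C_2$ with $x_3=1$ and always project onto the first violated set. The process alternates between $C_2$ and $C_1$ and converges to the infeasible point $(0,0,1)$.

## 4 Step-size and noise control

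The number $c_\star$ is usually unknown, but a convergent schedule can be chosen without it.

### 4.1 Convergence

**Theorem 5** *Assume **A1–A3**, **B1** and **B2**, and let $\lambda_k=(k+1)^{-\alpha}$ with $0<\alpha<1$.*

(a) *With $T(t)=(\log(t+2))^{-1/2}$, we have $\operatorname{dist}(x^k,Z)\to0$ in probability.*

(b) *With $T(t)=c/\log(t+2)$ and $c>\rho(\operatorname{diam}V)^2/8$, for every $h>0$*
$$P\big(f(x^k)\ge f_\star+h\big)\le k^{-(1-\alpha)h/c+o(1)}.$$

**Proof.** Since $\log\tau_k\sim(1-\alpha)\log k$, both schedules satisfy **B3**. In (a), $\underline c=\infty$. For (b), weak convexity gives $f\le f(x)+\rho\|x-z\|^2/8$ on the segment from $x\in V$ to $z\in Z$. Hence $c_\star\le\rho(\operatorname{diam}V)^2/8$. Theorem 3(a) gives both assertions. ■

No rule that uses only random numbers and the values and subgradients of $f$ at the iterates can guarantee almost sure convergence on this whole class. The argument is the familiar one of [23]. Take $V=[0,1]$ and $f(x)=x$, and suppose that $x^k\to0$ almost surely. Only finitely many iterates then lie in $[1/2,1]$, so some subinterval with rational endpoints is missed with positive probability. Subtract from $f$ a large $C^2$ piecewise polynomial bump supported inside that subinterval. The new objective is semialgebraic and weakly convex, and its minimizers lie in the subinterval. With positive probability the run is unchanged and converges to the nonoptimal point $0$.

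### 4.2 Illustrative example

In $\mathbb R^3$ take $X=[-3,3]^3$, $f(x)=-x_1^2/2+|x_2|+x_3$ and
$$C_{1,2}=\{(x_2\pm1)^2+x_3^2\le1\},\qquad C_3=\{-1\le x_1\le2\}.$$
The cylinders are tangent, so $V=[-1,2]\times\{0\}\times\{0\}$. At feasible points all normals to the $C_i$ have third coordinate $0$, while all subgradients have third coordinate $1$. Thus no Lagrange multipliers exist.

The stationary points have $x_1=-1,0,2$, with values $-1/2$, $0$, $-2$. Therefore $Z=\{(2,0,0)\}$ and $c_\star=1/2$.

Without noise, cyclic projections started with $x_1<0$ keep $x_1<0$ forever. With $\lambda_k=(k+1)^{-1/2}$ and $T(t)=c/\log(t+2)$, all three algorithms (17) converge in probability to $(2,0,0)$ when $c>1/2$. None of them does when $0<c<1/2$.

## Conclusions

For weakly convex minimization over a compact convex set, under the finiteness condition **A3**, a diminishing random disturbance can replace the attractant hypothesis. Under **B1–B3**, convergence in probability to the global solutions is governed by the critical depth of $f$ on $V$, regardless of how the constraints are decomposed. The theorem does not in general decide the borderline case $\underline c\le c_\star\le\bar c$, and it does not treat direction fields other than antisubgradients. Its estimates are asymptotic and give no finite-time complexity bound.
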